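# Optimal control of a nonisothermal tumor growth model of Caginalp type by rough heat sources, up to the scaling threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalleri, Colli and Rocca derived first-order optimality conditions for the control of a Cahn–Hilliard tumor model by bounded heat sources. We extend these conditions to distributional sources in dimension $d=2,3$. Besides square integrability conditions, we only require that the solution of the linear heat equation driven by the source lie in $L^m(0,T;L^n(\Omega))$, with $n\le2$ and $\omega/m+d/n<\Gamma$. Here $\omega=4$ without viscosity and $\omega=2$ with viscosity. The threshold is $\Gamma=2$ for semiconvex $C^2$ potentials on $\mathbb R$ of arbitrary growth. It is $\Gamma=2\kappa/(\kappa+1)$ for potentials whose derivative has singularities of order $\kappa>3$ at the pure phases, provided that the mass source vanishes there. Moving point sources, boundary fluxes and heat impulses are admitted. The main tool is a Hölder estimate for the Cahn–Hilliard equation which is uniform in the potential and needs no time regularity of the forcing. For $d=3$, the resulting confinement of the phase variable can fail as soon as $\omega/m+3/n>\Gamma$. With the logarithmic potential, the solution operator can fail to be differentiable on our control space.

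**Key words:** tumor growth, Cahn–Hilliard system, measure-valued controls, singular potentials, adjoint system, necessary optimality conditions.

**AMS (MOS) Subject Classification:** 35B65, 35Q93, 49J20, 49K20, 92C50.

## 1 Introduction

This paper concerns the optimal control of the model for tumor growth under thermal therapy introduced in [CCR25]. The tissue occupies a bounded domain $\Omega\subset\mathbb R^d$, $d=2,3$, and is treated up to a time $T$. The unknowns are:

- the relative temperature $\theta$;
- the phase variable $\varphi$, which distinguishes tumor from healthy tissue, and its chemical potential $\mu$;
- the nutrient concentration $\sigma$.

Given a heat source $u$, they satisfy in $Q=\Omega\times(0,T)$

$$
\begin{aligned}
&\partial_t(\theta+\ell\varphi)-\Delta\theta=u,\\
&\partial_t\varphi-\Delta\mu=P:=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)\,\mathsf h(\varphi),\\
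&\mu=\tau\partial_t\varphi-\Delta\varphi+f(\varphi)-\chi\sigma-\Lambda\theta,\\
&\partial_t\sigma-\Delta(\sigma-\chi\varphi)=Z:=-\lambda_C\sigma\mathsf h(\varphi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma\mathsf k(\theta),
\end{aligned}\tag{1.1}
$$

with homogeneous Neumann conditions and initial values $\theta_0,\varphi_0,\sigma_0$. The function $f$ is the derivative of the potential, and $\tau\ge0$ is the viscosity.

**The control problem.** We minimise $\mathcal J(\theta,\varphi)+\mathcal G(u)$ subject to (1.1), where

$$
\mathcal J=\frac{b_1}2\int_Q|\theta-\theta_Q|^2+\frac{b_2}2\int_\Omega|\theta(T)-\theta_\Omega|^2+\frac{b_3}2\int_Q|\varphi-\varphi_Q|^2+\frac{b_4}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2 .
$$

The convex functional $\mathcal G$ is the cost of the therapy, and it equals $+\infty$ on inadmissible controls.

Cavalleri, Colli and Rocca [CCR26] take $\mathcal G(u)=\frac{b_5}2\int_Q|u|^2$, with $b_5>0$, on a bounded order interval of $L^\infty(Q)$. Their potential is defined on $\mathbb R$ and obeys a growth condition. Their main theorem states that an optimal control $u^*$ satisfies

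$$\int_Q(z+b_5u^*)(u-u^*)\ge0\quad\text{for all admissible }u,\tag{1.2}$$

where $z$ is the adjoint temperature. This setting excludes idealised focused beams, needles and pulses, and it raises the question of how rough the source may be.

Let $\vartheta_u$ solve the linear heat equation with source $u$ and zero initial value. We prove well-posedness, continuous Fréchet differentiability and the optimality condition (Theorems 5.1, 7.1 and 8.2) for sources such that

$$\vartheta_u\in L^2(Q)\cap L^m(0,T;L^n(\Omega)),\qquad n\le 2,\qquad \frac\omega m+\frac dn<\Gamma,\tag{1.3}$$

and $\vartheta_u(T)\in L^2(\Omega)$ if $b_2>0$. Here $\omega=4$ if $\tau=0$, and $\omega=2$ if $\tau>0$. Two classes of potentials are treated.

- For every $f\in C^1(\mathbb R)$ with $f'$ bounded below, $\Gamma=2$.
- For $f$ with singularities of order $\kappa>3$ at $\pm1$, and with $\mathsf h(\pm1)=0$, $\Gamma=2\kappa/(\kappa+1)$.

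In both cases, with or without viscosity, one can admit all measure-valued sources whose total variation belongs to $L^a(0,T)$ for some $a>4$. Inequality (1.2) is a special case of our result.

For $d=3$, the threshold in (1.3) is sharp for the confinement of $\varphi$ to compact subsets of the domain of $f$ (Proposition 9.1). We do not decide the case of equality. Moreover, our differentiability theorem does not extend to the logarithmic potential (Proposition 9.2).

The difficulty is that the Cahn–Hilliard equation is forced by $\Delta\theta$, while (1.3) gives $\theta$ no derivative in space or time. The energy estimate and the estimate for the time-differentiated equation, which usually bound $\varphi$, are then unavailable. We instead compare $\varphi$, on every time scale, with an unforced gradient flow, and we iterate the smoothing inequality for that flow over dyadic scales. The mean value of $\mu$ is absorbed by giving the constants a large weight in the metric.

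**Related literature.** Optimal control of Cahn–Hilliard systems by heat sources that are functions is studied in [CGMR18, CGSS23]. For isothermal tumor models we refer to [CSS20, CRS26]. In [CS24, CST24] the control enters the chemical potential through an auxiliary equation, which makes the forcing $H^1$ in time. For such forcing, [CS24] already needs no growth condition on a regular potential. Separation from the pure phases for unforced equations with power-type singularities goes back to [MZ04].

Measure-valued and pointwise controls are well developed for second-order parabolic equations [DR00, CCK13, KPV14] and for the planar Navier–Stokes equations [CK21]. For $\omega=\Gamma=2$, the inequality in (1.3) is the classical condition of Aronson and Serrin [AS67] for second-order equations.

Our method relies on the smoothing inequality of H. Brézis [Bre73]. Measuring regularity by the rate of approximation from the domain of a monotone operator is the idea of nonlinear interpolation [Tar72, BrD74]; see also [Sav96]. The pointwise inequality used for the mean value of $\mu$ is a variant of one in [MZ04].

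**Plan of the paper.** Sections 2 and 3 contain the tools, the hypotheses and the control space. Section 4 proves the Hölder estimate. Section 5 treats well-posedness and the existence of optimal controls. Sections 6 and 7 deal with linearisation and differentiability, and Section 8 with the optimality conditions. The counterexamples are in Section 9.

## 2 Notation and preliminaries

The domain $\Omega$ is connected and of class $C^2$. We set $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and $W$ consists of the functions in $H^2(\Omega)$ with zero normal derivative. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $H$. The norms of $L^j(\Omega)$ and $L^m(0,T;L^n(\Omega))$ are $\|\cdot\|_j$ and $\|\cdot\|_{m,n}$, and $j'$ is the exponent conjugate to $j$.

The mean value of $v$ is $\bar v$. By $\mathcal Nv$ we denote the solution with zero mean of the Neumann problem $-\Delta w=v-\bar v$. The operator $\mathcal N$ is bounded from $H$ to $W$, from $V^*$ to $V$ and, by transposition, from $W^*\supset L^1(\Omega)$ to $H$.

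We use the following known facts.

**(P1)** The Neumann heat semigroup satisfies $\|e^{t\Delta}v\|_\infty\le Ct^{-d/(2j)}\|v\|_j$ for $0<t\le T$ [Dav89].

**(P2)** For $2\le j<\infty$ and $v\in W$, one has $\|v\|_{W^{2,j}}\le C\|v-\Delta v\|_j$ [Gri85].

**(P3)** Let $0<\gamma<1$ and $\gamma+d/j<\varsigma<2$. Suppose that for each $\varrho\in(0,1]$ some $\psi$ satisfies $\|v-\psi\|_j+\varrho^2\|\psi\|_{W^{2,j}}\le B\varrho^\varsigma$. Then $\|v\|_{C^{0,\gamma}(\overline\Omega)}\le CB$. This is the embedding $(L^j,W^{2,j})_{\varsigma/2,\infty}=B^\varsigma_{j,\infty}\hookrightarrow C^{0,\gamma}$ [Tri78].

**(P4)** By compactness, $\|v\|_\infty\le\varepsilon\|v\|_{C^{0,\gamma}(\overline\Omega)}+C_\varepsilon\|v\|$ for every $\varepsilon>0$.

**(P5)** Let $\mathbb V\subset\mathbb H\subset\mathbb V^*$ be a Hilbert triple. Consider a linear Cauchy problem governed by measurable, uniformly bounded bilinear forms that satisfy a uniform Gårding inequality. For data in $\mathbb H\times L^2(0,T;\mathbb V^*)$, it has a unique solution in $H^1(0,T;\mathbb V^*)\cap L^2(0,T;\mathbb V)$, which depends continuously on the data [LM72].

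**(P6)** Let $A$ be the subdifferential of a convex, lower semicontinuous functional with dense domain in a Hilbert space $(X,|\cdot|_*)$, and assume that $A$ is single-valued. Then $-A$ generates a continuous semigroup of contractions $\mathsf S(t)$ on $X$. For $t>0$ its orbits lie in $D(A)$, are locally Lipschitz and solve $\psi'+A\psi=0$ almost everywhere. For $x\in X$ and $v\in D(A)$,

$$|A\mathsf S(t)x|_*\le|Av|_*+t^{-1}|x-v|_*,\qquad|\mathsf S(t)v-v|_*\le t|Av|_*.\tag{2.1}$$

See [Bre73, Théorèmes 3.1 and 3.2].

**Lemma 2.1.** *In the setting of (P6), let $0<\alpha<1$. Let $\varphi:[0,T']\to X$ satisfy $\varphi(0)\in D(A)$ and*

$$|\varphi(t)-\mathsf S(s)\varphi(t-s)|_*\le Bs^\alpha\qquad(0<s\le t\le T').$$

*Then for all $t\in[0,T']$ and $s>0$ there is $\psi_s(t)\in D(A)$ with*

$$|\varphi(t)-\psi_s(t)|_*\le Bs^\alpha,\qquad|A\psi_s(t)|_*\le|A\varphi(0)|_*+c_\alpha Bs^{\alpha-1},\tag{2.2}$$

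*where $c_\alpha=2/(1-2^{\alpha-1})$. Moreover, for $s\le t$,*

$$|\varphi(t)-\varphi(t-s)|_*\le s|A\varphi(0)|_*+(3+c_\alpha)Bs^\alpha.\tag{2.3}$$

*Proof.* Put $\psi_s(t)=\mathsf S(s)\varphi(t-s)$ if $t>s$, and $\psi_s(t)=\mathsf S(t)\varphi(0)$ otherwise. The first bound in (2.2) follows from the assumption.

If $t\le s$, then (2.1) gives $|A\psi_s(t)|_*\le|A\varphi(0)|_*$. If $t>s$, we take $v=\psi_{2s}(t-s)$ in (2.1) and find

$$|A\psi_s(t)|_*\le|A\psi_{2s}(t-s)|_*+2Bs^{\alpha-1}.$$

After finitely many iterations the first case occurs. Summing the geometric series proves (2.2).

Finally, let $x=\varphi(t-s)$ and $v=\psi_s(t-s)$. Then $|\mathsf S(s)x-x|_*\le2|x-v|_*+s|Av|_*$, which yields (2.3). ∎

## 3 Hypotheses

The following assumptions are in force up to the end of Section 8.

**(H1)** The constants $\ell,\Lambda,\chi$ are positive, $\tau$ and the rates $\lambda_P,\lambda_A,\lambda_E,\lambda_C,\lambda_B,\lambda_D$ are nonnegative, and $\sigma_B\in L^2(Q)$.

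**(H2)** The functions $\mathsf h,\mathsf k\in C^1(\mathbb R)$ are bounded and have bounded derivatives.

**(H3)** We have $f\in C^1(I)$, and one of the following holds with constants $C_f\ge0$ and $c_f>0$.

- **(R)** $I=\mathbb R$ and $f'\ge-C_f$. We then set $\Gamma=2$.
- **(S)** $I=(-1,1)$, $f'(y)\ge c_f(1-|y|)^{-\kappa-1}-C_f$ for some $\kappa>3$, and $\mathsf h(\pm1)=0$. We then set $\Gamma=2\kappa/(\kappa+1)$.

**(H4)** We have $\theta_0\in H$, $\sigma_0\in V$ and $\varphi_0\in W\cap H^3(\Omega)$, with $\varphi_0(\overline\Omega)\subset I$.

**(H5)** We have $b_1,\dots,b_4\ge0$, $\theta_Q,\varphi_Q\in L^2(Q)$ and $\theta_\Omega,\varphi_\Omega\in H$.

**(H6)** The exponents $m\in(1,\infty)$ and $n\in(1,2]$ satisfy $\omega/m+d/n<\Gamma$, where $\omega=4$ if $\tau=0$ and $\omega=2$ if $\tau>0$.

Since $\Gamma>3/2$, (H6) holds for $n=2$ and large $m$. We fix $\gamma$ with

$$2-\Gamma<\gamma<2-\frac\omega m-\frac dn,\tag{3.1}$$

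so that $0<\gamma<1$. The assumptions of [CCR26] imply (H1)–(H5), case (R).

**The control space.** Let $\mathcal W=H^1(0,T;H)\cap L^2(0,T;W)$. The map $v\mapsto(-\partial_tv-\Delta v,v(T))$ is an isomorphism from $\mathcal W$ onto $L^2(Q)\times V$. Hence the identity

$$\langle u,v\rangle=\int_Q\vartheta_u(-\partial_tv-\Delta v)+\langle\vartheta_u^T,v(T)\rangle\qquad(v\in\mathcal W)\tag{3.2}$$

defines an isomorphism $u\mapsto(\vartheta_u,\vartheta_u^T)$ from $\mathcal W^*$ onto $L^2(Q)\times V^*$. This pair consists of the transposition solution of the heat equation with source $u$ and its final value. Our control space is the Banach space

$$\mathcal U=\big\{u\in\mathcal W^*:\ \|u\|_{\mathcal U}:=\|u\|_{\mathcal W^*}+\|\vartheta_u\|_{m,n}+\|b_2\vartheta_u^T\|<\infty\big\}.$$

Let $z\in H^1(0,T;V^*)\cap L^2(0,T;V)$ be a weak solution of the Neumann problem for $-\partial_tz-\Delta z=G\in L^2(Q)$, with $z(T)=0$ if $b_2=0$. For $u\in\mathcal U$ we extend (3.2) by

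$$\langle u,z\rangle:=\int_Q\vartheta_uG+(\vartheta_u^T,z(T)),\tag{3.3}$$

omitting the last term if $b_2=0$.

For $1<a\le\infty$, let $\mathcal M_a$ be the dual of $L^{a'}(0,T;C(\overline\Omega))$. Its elements are the weakly-* measurable families of Radon measures $u(t)$ on $\overline\Omega$ whose total variation belongs to $L^a(0,T)$.

**Lemma 3.1.** *The space $L^2(0,T;V^*)$ embeds continuously into $\mathcal U$. So does $\mathcal M_a$, for suitable $m,n$ satisfying (H6), provided that*

$$a>2,\qquad d-2+\frac2a<\Gamma,\qquad\text{and}\qquad a>\frac4{4-d}\ \text{ if }b_2>0.\tag{3.4}$$

*On both spaces (3.3) is the usual duality pairing, and weakly-\* convergent sequences converge strongly in $\mathcal W^*$.*

Every $a>4$ satisfies (3.4). In case (R) with $b_2=0$, every $a>2$ does.

*Proof.* For $u\in L^2(0,T;V^*)$, (P5) gives $\vartheta_u\in C([0,T];H)\cap L^2(0,T;V)$ and $\vartheta_u^T=\vartheta_u(T)$.

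For $\mathcal M_a$, choose $n\in(1,2]$ with $d-2+2/a<d/n<\Gamma$, and then $m$ large. The first inequality says that $a'd/(2n')<1$. For $v\in\mathcal W$ and $G=-\partial_tv-\Delta v$, (P1) gives

$$\|v(t)\|_\infty\le C(T-t)^{-d/4}\|v(T)\|+C\int_t^T(s-t)^{-d/(2n')}\|G(s)\|_{n'}\,ds.\tag{3.5}$$

If $v(T)=0$, Minkowski's inequality bounds $\|v\|_{a',\infty}$ by $C\|G\|_{1,n'}$. By duality, $\|\vartheta_u\|_{\infty,n}\le C\|u\|_{\mathcal M_a}$. If $b_2>0$, then $a'd/4<1$, and the choice $G=0$ gives $\|\vartheta_u^T\|\le C\|u\|_{\mathcal M_a}$.

If $b_2=0$, the function $z$ in (3.3) belongs to $\mathcal W$. Otherwise we keep $G$ fixed and approximate $z(T)$ in $H$ by elements of $V$. The corresponding solutions lie in $\mathcal W$. They converge to $z$ in $L^2(0,T;V)$ and, by (3.5), in $L^{a'}(0,T;C(\overline\Omega))$. This identifies the pairing.

Finally, $\mathcal W$ embeds compactly into these two preduals by the Aubin–Lions lemma, which gives the last assertion. ∎

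## 4 A Hölder estimate for the Cahn–Hilliard subsystem

In this section $\beta\in C^1(\mathbb R)$ is nondecreasing and Lipschitz continuous, with $\beta(0)=0$. We set $\mathcal Bv=-\Delta v+v+\beta(v)$.

**Proposition 4.1.** *Let $0<T'\le T$ and $g,P,\mu\in L^2(0,T';H)$. Let $\varphi\in H^1(0,T';W^*)\cap L^2(0,T';W)$, with $\tau\varphi\in H^1(0,T';H)$ and $\varphi(0)\in W$, satisfy*

$$\langle\partial_t\varphi,v\rangle-(\mu,\Delta v)=(P,v)\quad(v\in W),\qquad\mu=\tau\partial_t\varphi+\mathcal B\varphi-g.\tag{4.1}$$

*Assume that, on $[0,T']$ and for some $R\ge1$,*

$$\|\mathcal B\varphi(0)\|_V+\|\varphi\|_{\infty,2}+\|g\|_{m,n}+\|P\|_{m,n}\le R,\qquad|\beta(\bar\varphi(t)\pm1/R)|\le R.\tag{4.2}$$

*Then there is a constant $C$, depending only on $R,\Omega,T,\tau,m,n,\gamma$, such that*

$$\|\varphi(t)\|_{C^{0,\gamma}(\overline\Omega)}\le C\qquad(0\le t\le T').\tag{4.3}$$

*Moreover, for every $(x,t)\in\overline\Omega\times[0,T']$ and $\varrho\in(0,1]$ there is $y\in\mathbb R$ with*

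$$|\varphi(x,t)-y|+\varrho^2|\beta(y)|\le C\varrho^\gamma.\tag{4.4}$$

*Proof.* **The gradient flow.** Let $(X,X')=(V^*,V)$ if $\tau=0$, and $(X,X')=(H,H)$ if $\tau>0$. For a parameter $L\ge1$, define

$$\mathcal Rv=\mathcal Nv+\tau v+L^2\bar v,\qquad|v|_*^2=\langle v,\mathcal Rv\rangle=\|\nabla\mathcal Nv\|^2+\tau\|v\|^2+L^2|\Omega|\bar v^2,$$

where the terms with $\tau$ are absent if $\tau=0$. Then $\mathcal R:X\to X'$ is an isomorphism, and $|\cdot|_*$ is an equivalent Hilbert norm on $X$. Until $L$ is fixed, all constants $C$ are independent of $L$. In particular, $\|v\|_X\le C|v|_*$.

Consider the functional $\frac12\|v\|_V^2+\int_\Omega\int_0^{v}\beta$, extended by $+\infty$ outside $V$. It satisfies the assumptions of (P6). By elliptic regularity its subdifferential is

$$A=\mathcal R^{-1}\mathcal B,\qquad D(A)=\{v\in W:\mathcal Bv\in X'\}.$$

We have $|A\varphi(0)|_*=\sup_{|w|_*\le1}\langle w,\mathcal B\varphi(0)\rangle\le C$.

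The first equation in (4.1) gives $\bar\varphi'=\bar P$ and $\mathcal N\partial_t\varphi+\mu-\bar\mu=\mathcal NP$. Therefore

$$\mathcal R\partial_t\varphi+\mathcal B\varphi=g_1+L^2\bar P+\bar\mu,\qquad g_1:=g+\mathcal NP,\qquad\|g_1\|_{m,n}\le C.\tag{4.5}$$

**The exponents.** Let $\iota_0=d(1/n-1/2)$, which lies in $[0,1)$ by (H6). Put $\iota=\iota_0$ if $\tau>0$, and $\iota=(1+\iota_0)/2$ if $\tau=0$. The Gagliardo–Nirenberg inequality and $\|v\|^2\le\|v\|_{V^*}\|v\|_V$ give $\|v\|_{n'}\le C|v|_*^{1-\iota}\|v\|_V^\iota$. With $\nu=2/(2-\iota)\in[1,2)$, Young's inequality yields

$$|(g_1,v)|\le\|v\|_V^2+C\|g_1\|_n^\nu|v|_*^{2-\nu}.\tag{4.6}$$

Set $\alpha=1/\nu-1/m$ and $\varsigma=2-\omega(1-\alpha)$. A computation gives

$$\varsigma=2-\frac\omega m-\frac dn+\begin{cases}d/2&\text{if }\tau>0,\\ d/2-1&\text{if }\tau=0.\end{cases}$$

Thus $\varsigma>0$, and so $1-2/\omega<\alpha\le1-1/m$. Take $j=2$ if $\tau>0$. If $\tau=0$, take $j=6$ for $d=3$ and $j$ large for $d=2$. By (3.1),

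$$X'\hookrightarrow L^j(\Omega),\qquad\gamma+d/j<\varsigma<2.\tag{4.7}$$

Since $\beta$ is Lipschitz continuous, the function

$$\bar\mu=\tau\bar P+\bar\varphi+\overline{\beta(\varphi)}-\bar g\tag{4.8}$$

belongs to $L^m(0,T')$. Hence

$$K:=\sup_{0<s\le t\le T'}s^{-\alpha}\int_{t-s}^t|\bar\mu|$$

is finite. The Lipschitz constant of $\beta$ will not enter any estimate.

**First estimate.** Fix $0<s\le t\le T'$. On $[t-s,t]$, let $\psi$ be the orbit of $\mathsf S$ starting from $\varphi(t-s)$, and let $\delta=\varphi-\psi$. Then $\delta$ is continuous in $X$ and vanishes at $t-s$. Away from that time it belongs to $L^2(W)\cap H^1(W^*)$, and also to $H^1(H)$ if $\tau>0$.

We subtract $\mathcal R\partial_t\psi+\mathcal B\psi=0$ from (4.5) and test with $\delta$. Since $(\mathcal B\varphi-\mathcal B\psi,\delta)\ge\|\delta\|_V^2$ and $|\bar\delta|\le CL^{-1}|\delta|_*$, (4.6) gives

$$\frac12\frac d{dt}|\delta|_*^2\le C\|g_1\|_n^\nu|\delta|_*^{2-\nu}+C\big(L|\bar P|+L^{-1}|\bar\mu|\big)|\delta|_*.$$

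By Hölder's inequality, $Y=\max_{[t-s,t]}|\delta|_*$ satisfies

$$Y^2\le Cs^{\alpha\nu}Y^{2-\nu}+C(L+K/L)s^\alpha Y.$$

Hence $Y\le C(L+K/L)s^\alpha$, and Lemma 2.1 applies with $B=C(L+K/L)$. In particular,

$$|\varphi(t)-\varphi(t-s)|_*\le C(L+K/L)s^\alpha.\tag{4.9}$$

**Second estimate.** Distinguishing the cases $|y-\bar\varphi|\le1/R$ and $|y-\bar\varphi|>1/R$, we obtain from (4.2)

$$|\beta(y)|\le R\big(\beta(y)-\beta(\bar\varphi)\big)(y-\bar\varphi)+R\qquad(y\in\mathbb R).$$

We test (4.5) with $v=\varphi-\bar\varphi$. The spatially constant terms drop out, and $|v|_*\le C$ because $\bar v=0$. With (4.6) we get

$$\frac12\frac d{dt}|v|_*^2+\frac1R\|\beta(\varphi)\|_1\le C+C\|g_1\|_n^\nu.$$

The map $\varphi\mapsto\varphi-\bar\varphi$ is an orthogonal projection for $|\cdot|_*$. Integrating in time and using (4.8) and (4.9), we therefore find

$$\int_{t-s}^t|\bar\mu|\le Cs^\alpha+C|\varphi(t)-\varphi(t-s)|_*\le C_1(L+K/L)s^\alpha,$$

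with $C_1\ge1$ independent of $L$. We now fix $L=2C_1$. Since $K$ is finite, it follows that $K\le4C_1^2$. From here on $B\le C$ and $\|\mathcal Rv\|_{X'}\le C|v|_*$.

**Third estimate.** Fix $t$ and write $\psi_s=\psi_s(t)$. By (2.2), for $0<s\le1$,

$$\|\varphi(t)-\psi_s\|_X\le Cs^\alpha,\qquad\|\mathcal B\psi_s\|_{X'}\le Cs^{\alpha-1}.$$

If $\tau=0$, then $\alpha>1/2$ and

$$\|\psi_s-\psi_{s/2}\|_V^2\le(\mathcal B\psi_s-\mathcal B\psi_{s/2},\psi_s-\psi_{s/2})\le Cs^{2\alpha-1}.$$

Summing over dyadic scales gives $\|\varphi(t)-\psi_s\|_V\le Cs^{\alpha-1/2}$.

For either value of $\omega$, set $s=\varrho^\omega$ and $\psi=\psi_s$. By (4.7),

$$\|\varphi(t)-\psi\|_j\le C\varrho^\varsigma,\qquad\|\mathcal B\psi\|_j\le C\varrho^{\varsigma-2}.$$

Multiplying $\mathcal B\psi$ by $|\beta(\psi)|^{j-2}\beta(\psi)$ and integrating shows that $\|\beta(\psi)\|_j\le\|\mathcal B\psi\|_j$. With (P2) we conclude that

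$$\|\varphi(t)-\psi\|_j+\varrho^2\|\psi\|_{W^{2,j}}+\varrho^2\|\beta(\psi)\|_j\le C\varrho^\varsigma.\tag{4.10}$$

Now (P3) gives (4.3).

The set $\Omega\cap B_\varrho(x)$ has measure at least $c\varrho^d$. By (4.10), it contains a point $x'$ with

$$|\varphi(x',t)-\psi(x')|+\varrho^2|\beta(\psi(x'))|\le C\varrho^{\varsigma-d/j}\le C\varrho^\gamma.$$

In view of (4.3), the value $y=\psi(x')$ satisfies (4.4). ∎

## 5 The optimal control problem

We separate the rough part of the temperature by writing

$$\theta=\vartheta_u+e-\ell\varphi,\qquad\theta(T)=\vartheta_u^T+e(T)-\ell\varphi(T).\tag{5.1}$$

The first equation in (1.1) becomes $\partial_te-\Delta(e-\ell\varphi)=0$.

Let $H_\tau=H$ if $\tau=0$. If $\tau>0$, let $H_\tau=V$ with the product $(v,w)+\tau(\nabla v,\nabla w)$. We work in the Hilbert triple given by $\mathbb V=V\times W\times V$ and $\mathbb H=H\times H_\tau\times H$, and we set

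$$\mathbb X=H^1(0,T;\mathbb V^*)\cap L^2(0,T;\mathbb V)\hookrightarrow\mathbb E=C([0,T];\mathbb H)\cap L^2(0,T;\mathbb V).$$

For $\mathbf x=(e,\varphi,\sigma)$ and $\mathbf v=(v_1,v_2,v_3)$, define

$$\mathfrak a(\mathbf x,\mathbf v)=(\nabla(e-\ell\varphi),\nabla v_1)+(\Delta\varphi,\Delta v_2)+(\nabla(\sigma-\chi\varphi),\nabla v_3).$$

The mixed terms in $\mathfrak a(\mathbf x,\mathbf x)$ equal $(\Delta\varphi,\ell e+\chi\sigma)$. Hence $\mathfrak a(\mathbf x,\mathbf x)\ge c\|\mathbf x\|_{\mathbb V}^2-C\|\mathbf x\|_{\mathbb H}^2$.

A *solution* for $u\in\mathcal U$ is an element $\mathbf x\in\mathbb X$ such that $\varphi$ takes its values in a compact subset of $I$, $\mathbf x(0)=(\theta_0+\ell\varphi_0,\varphi_0,\sigma_0)$, and

$$\langle\mathbf x',\mathbf v\rangle+\mathfrak a(\mathbf x,\mathbf v)=(f(\varphi)-\chi\sigma-\Lambda\theta,\Delta v_2)+(P,v_2)+(Z,v_3)\tag{5.2}$$

for all $\mathbf v\in\mathbb V$ and almost every $t$. Here $\theta$ is given by (5.1), and $P,Z$ by (1.1).

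If $\tau>0$, then $1-\tau\Delta:W\to H$ is an isomorphism, so $\mathbf x\in\mathbb X$ implies $\varphi\in H^1(0,T;H)$. Thus, for every $\tau\ge0$, the third line of (1.1) defines $\mu\in L^2(Q)$, and the second line holds in the sense of (4.1). The strong solutions considered in [CCR26] are solutions in this sense.

**Theorem 5.1.** *For every $u\in\mathcal U$ there is a unique solution $\mathbf x(u)$. For every bounded subset of $\mathcal U$ there are constants $C$ and $M\in I$ such that, for $u,u_1,u_2$ in this subset,*

$$|\varphi|\le M\ \text{ in }\overline Q,\qquad\|\mathbf x\|_{\mathbb E}+\|\sigma\|_{\mathcal W}+\sup_t\|\varphi(t)\|_{C^{0,\gamma}(\overline\Omega)}\le C,\tag{5.3}$$

$$\|\mathbf x(u_1)-\mathbf x(u_2)\|_{\mathbb E}\le C\|\vartheta_{u_1-u_2}\|_{L^2(Q)}.\tag{5.4}$$

*Proof.* **Truncation.** Let $\beta(y)=f(y)-f(0)+C_fy$. For $M\in I$ with $M>\|\varphi_0\|_\infty$, let $\beta_M\in C^1(\mathbb R)$ equal $\beta$ on $[-M,M]$ and be affine on each side of this interval. We replace $f$ by $f_M(y)=\beta_M(y)+f(0)-C_fy$.

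The nonlinearities $f_M,P,Z$ have linear growth and define continuous maps from $L^2(Q)^3$ to $L^2(Q)$. We freeze the right-hand side of (5.2) and solve by (P5). By the Aubin–Lions lemma, this defines a continuous compact map $\mathcal T$ of $L^2(Q)^3$ into itself.

If $\mathbf x=\lambda\mathcal T\mathbf x$ with $\lambda\in[0,1]$, testing with $\mathbf x$ and applying Gronwall's lemma gives

$$\|\mathbf x\|_{\mathbb E}^2+\lambda\int_Q\beta_M'(\varphi)|\nabla\varphi|^2\le C,\tag{5.5}$$

with $C$ independent of $M$ and $\lambda$. Schaefer's theorem thus provides a solution of the truncated problem.

This solution satisfies (4.1) with $\beta_M$ and

$$g=(1+C_f)\varphi-f(0)+\chi\sigma+\Lambda\theta.$$

Since $n\le2$, (5.1) and (5.5) give the first condition in (4.2) uniformly in $M$. It remains to choose $M$ so that $|\varphi|\le M$.

**Case (R).** The mean value $\bar\varphi$ is bounded by (5.5). For all large $M$, the second condition in (4.2) therefore holds with $R$ independent of $M$. Proposition 4.1 gives $|\varphi|\le C$, and we take $M>C$.

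**Case (S).** Proposition 4.1, applied with a constant $R$ that may depend on $M$, and (P4) show that $\varphi\in C(\overline Q)$. Let $T'>0$ be the first time at which $\|\varphi(t)\|_\infty=M$, or $T'=T$ if there is none.

We first control the mean value on $[0,T']$. Let $w$ be either $1-\varphi$ or $1+\varphi$, so that $1-M\le w\le2$. Since $\kappa>3$, we have $\beta_M'(\varphi)\ge c_fw^{-4}$. By (5.5), $D=\|\nabla(1/w)\|$ is bounded in $L^2(0,T')$. The function

$$v=\Big(\frac1{2\bar w}-\frac1w\Big)^+$$

vanishes on $\{w\le2\bar w\}$, which has measure at least $|\Omega|/2$. Poincaré's inequality gives $\|v\|\le CD$.

On $\{w\ge4\bar w\}$ we have $v\ge1/(4\bar w)$, and hence $w\le2\le8\bar wv$. It follows that $\|w\|\le C(1+D)\bar w$. As $\mathsf h(\pm1)=0$, we also have $|\mathsf h(\varphi)|\le Cw$. Consequently,

$$|\bar w'|=|\bar P|\le C(1+\|\sigma\|+\|\theta\|)(1+D)\,\bar w.$$

The coefficient of $\bar w$ is bounded in $L^1(0,T')$. Therefore $|\bar\varphi|\le1-c$ on $[0,T']$, with $c>0$ independent of $M$. For $M\ge1-c/2$, Proposition 4.1 now applies on $[0,T']$ with $R$ independent of $M$.

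Suppose that $|\varphi(x,T')|=M$ for some $x$, and put $\varepsilon=1-M$. Taking $\varrho=\varepsilon^{1/\gamma}$ in (4.4), we obtain $y$ with

$$|y|\ge M-C\varepsilon,\qquad|\beta_M(y)|\le C\varepsilon^{1-2/\gamma}.$$

For small $\varepsilon$, monotonicity and (S) give

$$|\beta_M(y)|\ge\frac{c_f}\kappa\Big(\big((C+1)\varepsilon\big)^{-\kappa}-1\Big).$$

By (3.1), $\gamma>2/(\kappa+1)$, that is, $2/\gamma-1<\kappa$. The two bounds are thus incompatible for small $\varepsilon$. Fixing such an $\varepsilon$, we obtain $T'=T$ and $|\varphi|<M$.

In both cases we have found a solution. For any solution, $\partial_t\sigma-\Delta\sigma=Z-\chi\Delta\varphi\in L^2(Q)$ and $\sigma_0\in V$. Hence $\sigma\in\mathcal W\hookrightarrow L^\infty(0,T;L^6(\Omega))$, which completes (5.3).

**Continuous dependence.** For a $C^1$ function $F$, write $F[y_1,y_2]=\int_0^1F'(y_2+s(y_1-y_2))\,ds$. To two solutions we associate the coefficients

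$$
\begin{aligned}
&c_0=f[\varphi_1,\varphi_2],\qquad c_1=(\lambda_P\sigma_2-\lambda_A-\lambda_E\theta_2)\,\mathsf h[\varphi_1,\varphi_2],\\
&c_2=\lambda_P\mathsf h(\varphi_1),\qquad c_3=-\lambda_E\mathsf h(\varphi_1),\qquad c_4=-\lambda_C\sigma_2\mathsf h[\varphi_1,\varphi_2],\\
&c_5=-\lambda_C\mathsf h(\varphi_1)-\lambda_B-\lambda_D\mathsf k(\theta_1),\qquad c_6=-\lambda_D\sigma_2\mathsf k[\theta_1,\theta_2].
\end{aligned}\tag{5.6}
$$

They satisfy

$$c_0,c_2,c_3\in L^\infty(Q),\qquad c_1\in L^2(Q),\qquad c_4,c_5,c_6\in L^\infty(0,T;L^6(\Omega)).\tag{5.7}$$

For $\mathbf y=(y_1,\xi,\rho)$ and $\zeta=\vartheta+y_1-\ell\xi$, set

$$\mathfrak b_c(\vartheta,\mathbf y;\mathbf v)=(c_0\xi-\chi\rho-\Lambda\zeta,\Delta v_2)+\int_\Omega(c_1\xi+c_2\rho+c_3\zeta)v_2+\int_\Omega(c_4\xi+c_5\rho+c_6\zeta)v_3.$$

With $\vartheta=\vartheta_{u_1-u_2}$, the difference $\mathbf y=\mathbf x_1-\mathbf x_2$ solves

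$$\langle\mathbf y',\mathbf v\rangle+\mathfrak a(\mathbf y,\mathbf v)=\mathfrak b_c(\vartheta,\mathbf y;\mathbf v)\quad(\mathbf v\in\mathbb V),\qquad\mathbf y(0)=0.\tag{5.8}$$

The embeddings $W\hookrightarrow L^\infty(\Omega)$ and $V\hookrightarrow L^6(\Omega)$ give

$$|\mathfrak b_c(\vartheta,\mathbf y;\mathbf v)|\le C\big(\|\vartheta\|+(1+\|c_1\|)\|\mathbf y\|_{\mathbb H}\big)\|\mathbf v\|_{\mathbb V}.\tag{5.9}$$

We test (5.8) with $\mathbf y$. Since $\|c_1\|^2\in L^1(0,T)$, Gronwall's lemma gives uniqueness and, by (5.3), the estimate (5.4). ∎

Let $J(u)=\mathcal J(\theta,\varphi)$ be the reduced tracking functional. Let $\mathcal G:\mathcal U\to[0,+\infty]$ be convex, with $\mathcal U_{\rm ad}:=\{\mathcal G<\infty\}$ nonempty. The control problem is

$$\min_{u\in\mathcal U_{\rm ad}}\ J(u)+\mathcal G(u).\tag{5.10}$$

**Theorem 5.2.** *If the sublevel sets of $\mathcal G$ are bounded in $\mathcal U$ and compact in $\mathcal W^*$, then (5.10) has a solution.*

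By Lemma 3.1, the assumption holds if these sets are bounded and weakly-* closed in $L^2(Q)$, in $L^2(0,T;V^*)$, or in $\mathcal M_a$ with $a,m,n$ as in that lemma.

*Proof.* A subsequence of a minimising sequence converges in $\mathcal W^*$ to some $u^*$, and $\mathcal G(u^*)\le\liminf\mathcal G(u_i)$. Then $\vartheta_{u_i}\to\vartheta_{u^*}$ in $L^2(Q)$, so $\mathbf x(u_i)\to\mathbf x(u^*)$ in $\mathbb E$ by (5.4). If $b_2>0$, we also have $\vartheta^T_{u_i}\rightharpoonup\vartheta^T_{u^*}$ in $H$. By (5.1), $J(u^*)\le\liminf J(u_i)$. ∎

## 6 The linearised system

Write $c(u_1,u_2)$ for the coefficients (5.6). The system linearised at $u$ in the direction $h$ is (5.8) with $c=c(u,u)$ and $\vartheta=\vartheta_h$. We treat general coefficients, and we measure their distance in the norm

$$[c]=\sum_{i=0,2,3}\|c_i\|_{L^\infty(Q)}+\|c_1\|_{L^2(Q)}+\sum_{i=4,5,6}\|c_i\|_{L^5(Q)}.$$

**Proposition 6.1.** *If $c$ satisfies (5.7) and $\vartheta\in L^2(Q)$, then (5.8) has a unique solution $\mathcal L_c\vartheta\in\mathbb X$. For $c,\tilde c$ in a bounded subset of the spaces (5.7),*

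$$\|\mathcal L_c\vartheta\|_{\mathbb E}\le C\|\vartheta\|_{L^2(Q)},\qquad\|(\mathcal L_c-\mathcal L_{\tilde c})\vartheta\|_{\mathbb E}\le C[c-\tilde c]\,\|\vartheta\|_{L^2(Q)}.\tag{6.1}$$

*Proof.* Without the term $\int_\Omega c_1\xi v_2$, the problem falls under (P5), by (5.9). On a time interval $(t_1,t_2)$, that term defines an operator from $C([t_1,t_2];\mathbb H)$ to $L^2(t_1,t_2;\mathbb V^*)$ of norm at most $C\|c_1\|_{L^2(t_1,t_2;H)}$. The contraction principle on finitely many consecutive intervals gives existence and uniqueness. The first bound in (6.1) is proved as (5.4) was.

Let $\tilde{\mathbf y}=\mathcal L_{\tilde c}\vartheta$ and $\mathbf w=\mathcal L_c\vartheta-\tilde{\mathbf y}$. Testing the difference of the equations with $\mathbf w$ and applying Gronwall's lemma, we get

$$\|\mathbf w\|_{\mathbb E}^2\le C\int_0^T\big|(\mathfrak b_c-\mathfrak b_{\tilde c})(\vartheta,\tilde{\mathbf y};\mathbf w)\big|\le C[c-\tilde c]\big(\|\vartheta\|_{L^2(Q)}+\|\tilde{\mathbf y}\|_{\mathbb E}\big)\|\mathbf w\|_{\mathbb E}.$$

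For the term with $c_1$ we used $\tilde\xi\in L^\infty(0,T;H)$ and $w_2\in L^2(0,T;L^\infty(\Omega))$. For $c_4,c_5,c_6$ we used Hölder's inequality with exponents $5$, $2$, $10/3$ and the embedding $L^\infty(0,T;H)\cap L^2(0,T;V)\hookrightarrow L^{10/3}(Q)$. The second bound follows. ∎

## 7 The Fréchet differentiability of the solution operator

**Theorem 7.1.** *The map $u\mapsto\mathbf x(u)$ is continuously Fréchet differentiable from $\mathcal U$ to $\mathbb E$, and*

$$D\mathbf x(u)[h]=\mathcal L_{c(u,u)}\vartheta_h.$$

*The maps $u\mapsto\varphi\in C(\overline Q)$ and $u\mapsto(\theta,\mu)\in L^2(Q)^2$ are also continuously Fréchet differentiable.*

*Proof.* **A Lipschitz estimate in the Hölder norm.** Let $u_1,u_2$ lie in a bounded set, and use the notation of (5.8). The difference $\xi=\varphi_1-\varphi_2$ solves (4.1) with $\beta=0$ and zero initial value. The two forcing terms are

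$$(1-c_0)\xi+\chi\rho+\Lambda\zeta\qquad\text{and}\qquad c_1\xi+c_2\rho+c_3\zeta.$$

For $\beta=0$ the system is linear. By homogeneity, Proposition 4.1 then bounds the Hölder norm by a multiple of the sum of the norms in (4.2). Since $\|c_1\|_{m,n}\le C$, this and (5.4) give

$$\sup_t\|\xi(t)\|_{C^{0,\gamma}}\le C\|u_1-u_2\|_{\mathcal U}+C\|\xi\|_{L^\infty(Q)}.$$

The left-hand side is finite by (5.3). Using (P4) and (5.4) to absorb the last term, we obtain

$$\sup_t\|\varphi_1(t)-\varphi_2(t)\|_{C^{0,\gamma}}\le C\|u_1-u_2\|_{\mathcal U}.\tag{7.1}$$

**Differentiability in $\mathbb E$.** Along a convergent sequence of pairs of controls, the phases converge uniformly within a compact subset of $I$. The temperatures and nutrients converge in $L^2(Q)$. Hence $c_0,c_2,c_3$ converge uniformly, and $c_1$ converges in $L^2(Q)$. The coefficients $c_4,c_5,c_6$ converge in measure and are bounded in $L^6(Q)$, so they converge in $L^5(Q)$.

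By (6.1), the map $(u_1,u_2)\mapsto\mathcal L_{c(u_1,u_2)}$ is therefore continuous in the operator norm. The first assertion follows from the exact identity

$$\mathbf x(u+h)-\mathbf x(u)=\mathcal L_{c(u+h,u)}\vartheta_h.$$

**The remaining assertions.** The function $D\varphi(u)[h]$ is the limit in $C([0,T];H)$ of difference quotients. By (7.1), its norm in $L^\infty(0,T;C^{0,\gamma})$ is at most $C\|h\|_{\mathcal U}$, locally uniformly in $u$.

The remainder $\varphi(u+h)-\varphi(u)-D\varphi(u)[h]$ is thus $O(\|h\|_{\mathcal U})$ in that norm and $o(\|h\|_{\mathcal U})$ in $C([0,T];H)$. By (P4), it is $o(\|h\|_{\mathcal U})$ in $C(\overline Q)$. The same interpolation gives the continuity of the derivative.

The claims on $\theta$ and $\mu$ follow from (5.1), the chain rule and the identity

$$\mu=(1-\tau\Delta)^{-1}\big(\tau P-\Delta\varphi+f(\varphi)-\chi\sigma-\Lambda\theta\big).\qquad∎$$

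On $L^2(0,T;V^*)$, the linear map $u\mapsto\vartheta_u$ is bounded into $C([0,T];H)\cap L^2(0,T;V)$. Hence Theorem 7.1 contains [CCR26, Theorem 6.1]. Its proof uses no second derivative of $f$, $\mathsf h$ or $\mathsf k$.

## 8 First-order necessary conditions of optimality

### 8.1 The adjoint system

Fix $u^*\in\mathcal U$, with state $(\theta^*,\varphi^*,\mu^*,\sigma^*)$, and let $c=c(u^*,u^*)$. The adjoint system is that of [CCR26]:

$$
\begin{aligned}
&-\partial_tz-\Delta z=G:=\Lambda q+c_3p+c_6r+b_1(\theta^*-\theta_Q),\\
&-\partial_t(p+\tau q+\ell z)-\Delta(q-\chi r)=c_1p-c_0q+c_4r+b_3(\varphi^*-\varphi_Q),\\
&q=-\Delta p,\\
&-\partial_tr-\Delta r=c_2p+\chi q+c_5r.
\end{aligned}\tag{8.1}
$$

It carries homogeneous Neumann conditions and the final conditions

$$z(T)=b_2(\theta^*(T)-\theta_\Omega),\qquad(p+\tau q+\ell z)(T)=b_4(\varphi^*(T)-\varphi_\Omega),\qquad r(T)=0.$$

A *weak solution* is an element $\mathbf p=(z,p,r)\in\mathbb X$ such that, for all $\mathbf v\in\mathbb V$,

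$$
\begin{aligned}
-\langle\mathbf p',\mathbf v\rangle+\mathfrak a(\mathbf v,\mathbf p)&=\mathfrak b_c(0,\mathbf v;\mathbf p)+b_1(\theta^*-\theta_Q,v_1-\ell v_2)+b_3(\varphi^*-\varphi_Q,v_2),\\
(\mathbf p(T),\mathbf v)_{\mathbb H}&=b_2(\theta^*(T)-\theta_\Omega,v_1-\ell v_2)+b_4(\varphi^*(T)-\varphi_\Omega,v_2).
\end{aligned}\tag{8.2}
$$

The choices $\mathbf v=(v,0,0)$, $(\ell v,v,0)$ and $(0,0,v)$ give the three evolution equations in (8.1) and their final conditions.

**Theorem 8.1.** *The adjoint system has a unique weak solution, and $G\in L^2(Q)$. The functional $J$ is of class $C^1$ on $\mathcal U$, and*

$$DJ(u^*)[h]=\langle h,z\rangle\qquad(h\in\mathcal U).\tag{8.3}$$

*Proof.* The data in (8.2) belong to $L^2(0,T;\mathbb V^*)$ and $\mathbb H$. The assumptions of (P5) are invariant under transposition of the form, and the term with $c_1$ is symmetric. After reversing time, the proof of Proposition 6.1 thus gives existence and uniqueness. Since $p\in L^2(0,T;W)$ and $r\in L^2(0,T;V)$, (5.7) gives $G\in L^2(Q)$. In particular, the pairing (3.3) is defined.

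By Theorem 7.1 and (5.1), $J$ is of class $C^1$. Let $\mathbf y=(y_1,\xi,\rho)=\mathcal L_c\vartheta_h$. The chain rule and the final condition in (8.2) give

$$DJ(u^*)[h]=b_1\int_Q(\theta^*-\theta_Q)(\vartheta_h+y_1-\ell\xi)+b_3\int_Q(\varphi^*-\varphi_Q)\xi+(\mathbf p(T),\mathbf y(T))_{\mathbb H}+(\vartheta_h^T,z(T)).$$

We test (5.8) with $\mathbf p$ and (8.2) with $\mathbf y$, subtract, and integrate in time. This yields

$$(\mathbf p(T),\mathbf y(T))_{\mathbb H}=\int_Q\vartheta_h(\Lambda q+c_3p+c_6r)-b_1\int_Q(\theta^*-\theta_Q)(y_1-\ell\xi)-b_3\int_Q(\varphi^*-\varphi_Q)\xi.$$

Hence $DJ(u^*)[h]=\int_Q\vartheta_hG+(\vartheta_h^T,z(T))$, which is (8.3). ∎

### 8.2 Conclusions

**Theorem 8.2 (First-order necessary conditions).** *Assume (H1)–(H6), and let $\mathcal G:\mathcal U\to[0,+\infty]$ be convex. Let $u^*\in\mathcal U_{\rm ad}$ be a local minimiser of (5.10), and let $z$ be the first component of its adjoint state. Then*

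$$\langle u-u^*,z\rangle+\mathcal G(u)-\mathcal G(u^*)\ge0\qquad\text{for all }u\in\mathcal U_{\rm ad}.\tag{8.4}$$

*Proof.* For small $s>0$, minimality and convexity give

$$0\le\frac{J(u^*+s(u-u^*))-J(u^*)}s+\mathcal G(u)-\mathcal G(u^*).$$

We let $s\to0$ and use (8.3). ∎

**Remark 8.3.** Let $\mathcal U_{\rm ad}$ be any nonempty closed convex subset of $L^2(Q)$, and let $\mathcal G(u)=\frac{b_5}2\int_Q|u|^2$ on it, with $b_5\ge0$. An optimal control exists if $b_5>0$ or if $\mathcal U_{\rm ad}$ is bounded. Inserting $u^*+s(u-u^*)$ in (8.4), dividing by $s$ and letting $s\to0$ gives (1.2). This recovers the main theorem of [CCR26].

We next consider a device of limited power $\Pi>0$ acting on a nonempty compact set $E\subset\overline\Omega$. This set may be a region, a curve or a part of the boundary. We take $m,n$ as in Lemma 3.1 for $a=\infty$.

**Corollary 8.4.** *Let $\mathcal U_{\rm ad}$ consist of the $u\in\mathcal M_\infty$ such that, for almost every $t$, the measure $u(t)$ is nonnegative, is supported in $E$ and has mass at most $\Pi$. On this set let $\mathcal G(u)=b_0\int_0^Tu(t)(E)\,dt$, with $b_0\ge0$. Then an optimal control exists. For any optimal $u^*$, set $z_E(t)=\min_Ez(\cdot,t)$. For almost every $t$:*

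1. *$u^*(t)$ is concentrated on $\{x\in E:z(x,t)=z_E(t)\}$;*
2. *$u^*(t)=0$ if $z_E(t)>-b_0$, and $u^*(t)(E)=\Pi$ if $z_E(t)<-b_0$.*

*Proof.* The set $\mathcal U_{\rm ad}$ is bounded and weakly-* closed, and $\mathcal G$ is weakly-* continuous on it. Theorem 5.2 gives existence.

By the proof of Lemma 3.1, $z\in L^1(0,T;C(\overline\Omega))$. Choose a measurable selection $x(t)$ of minimum points of $z(\cdot,t)$ in $E$. Let $u(t)=\Pi\delta_{x(t)}$ if $z_E(t)<-b_0$, and $u(t)=0$ otherwise. Then (8.4) reads

$$\int_0^T\!\!\int_E(z+b_0)\,du^*(t)\,dt\le\Pi\int_0^T\min\{0,z_E+b_0\}\,dt.$$

On the other hand, for almost every $t$,

$$\int_E(z+b_0)\,du^*(t)\ge(z_E+b_0)\,u^*(t)(E)\ge\Pi\min\{0,z_E+b_0\}.$$

Both inequalities are therefore equalities almost everywhere, which proves the two claims. ∎

## 9 Sharpness of the hypotheses

Let $d=3$ and $\overline{B_{\varrho_0}(0)}\subset\Omega$. Let all rates, the functions $\mathsf h,\mathsf k$ and the initial data vanish, and let $f(0)=0$. The definition of $\mathcal U$ makes sense for all $m\in(1,\infty)$ and $n\in(1,2]$.

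We prescribe the phase and compute the control. Take $\varphi,\mu$ with compact support in $Q$ and $\Delta\mu=\partial_t\varphi$. Let $\sigma$ solve the Neumann problem $\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi$, $\sigma(0)=0$, and set

$$F=\tau\partial_t\varphi-\Delta\varphi+f(\varphi)-\mu,\qquad\theta=(F-\chi\sigma)/\Lambda,\qquad e=\ell\sigma/\chi.$$

These functions solve the state system for

$$u=\Lambda^{-1}\big((\partial_t-\Delta)F+\chi^2\Delta\varphi\big)+\ell\partial_t\varphi.\tag{9.1}$$

Here $\vartheta_u=\theta-e+\ell\varphi$, and $\vartheta_u^T$ is a multiple of $\sigma(T)$. Thus $u$ is linear in $(F,\varphi)$, and

$$\|u\|_{\mathcal U}\le C\big(\|F\|_{2,2}+\|F\|_{m,n}+\|\varphi\|_{L^2(0,T;W)}+\|\varphi\|_{m,n}\big).\tag{9.2}$$

We also recall Newton's theorem: a radial function $\Phi$ with zero integral and compact support in $B_{\varrho_0}$ equals $\Delta\Upsilon$ for some $\Upsilon$ with compact support in $B_{\varrho_0}$.

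**Proposition 9.1.** *Let $f(y)=y^3-y$ on $I=\mathbb R$, or $f(y)=y(1-y^2)^{-\kappa}$ on $I=(-1,1)$ with $\kappa>3$.*

1. *If $\omega/m+3/n>\Gamma$, there are controls $u_N\in C_c^\infty(Q)$, bounded in $\mathcal U$, whose states satisfy $\max_{\overline Q}\varphi_N\to\sup I$.*
2. *If $a\ge1$ and $1+2/a>\Gamma$, there is such a sequence which is bounded in $L^a(0,T;L^1(\Omega))$.*

Thus the confinement in (5.3) fails beyond the threshold $\Gamma$, both in (H6) and in (3.4).

*Proof.* Choose a radial $\Phi=\Delta\Upsilon$, with $\Upsilon\in C_c^\infty(B_{\varrho_0})$, such that $|\Phi|\le1$ and $\Phi=1$ near $0$. Choose $\Theta\in C_c^\infty(-T/2,T/2)$ with $0\le\Theta\le1$ and $\Theta=1$ near $0$. Let $\omega'=\omega$ in part 1 and $\omega'=2$ in part 2. For $\lambda\in(0,1)$, set

$$\Theta_i(t)=\Theta\big(\lambda^{-\omega'i}(t-T/2)\big),\qquad Q_i=B_{\lambda^i\varrho_0}\times\{|t-T/2|<\lambda^{\omega'i}T/2\}.$$

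Fix $\lambda$ so small that $\Phi(\lambda^{-i}x)=\Theta_i(t)=1$ on $Q_{i+1}$. Let $\gamma_0=2-\Gamma$. Put $w_i=1$ in the regular case, and $w_i=(1-\lambda^{\gamma_0})\lambda^{\gamma_0i}$ in the singular case. Define

$$\varphi_N=\sum_{i=0}^Nw_i\Theta_i(t)\Phi(\lambda^{-i}x),\qquad\mu_N=\sum_{i=0}^Nw_i\lambda^{2i}\Theta_i'(t)\Upsilon(\lambda^{-i}x).$$

Then $\Delta\mu_N=\partial_t\varphi_N$, and $\varphi_N(0,T/2)=\sum_{i\le N}w_i\to\sup I$.

Let $S_i=Q_i\setminus Q_{i+1}$ for $i<N$, and $S_N=Q_N$. On $S_i$, only the $i$-th term of $\varphi_N$ is nonconstant, and only the $i$-th term of $\mu_N$ is nonzero. There $|\varphi_N|\le i+1$ in the regular case. In the singular case, $1-|\varphi_N|\ge\lambda^{\gamma_0(i+1)}$ and $\kappa\gamma_0=\Gamma$. Since $\omega'\le4$, and $\omega'=2$ when $\tau>0$, we obtain

$$|F_N|+|\varphi_N|+|\Delta\varphi_N|\le C\lambda^{-\Gamma i}\quad\text{on }S_i.$$

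In part 1, (9.2) gives

$$\|u_N\|_{\mathcal U}\le C\sum_{i\ge0}\lambda^{-\Gamma i}\big(\lambda^{(\omega/m+3/n)i}+\lambda^{(\omega+3)i/2}\big)<\infty.$$

In part 2, a space derivative of $F_N$ costs a factor $\lambda^{-i}$ on $S_i$, and a time derivative costs $\lambda^{-2i}$. By (9.1), $|u_N|\le C\lambda^{-(\Gamma+2)i}$ there. Hence $\|u_N\|_{a,1}\le C\sum_i\lambda^{(1+2/a-\Gamma)i}<\infty$. ∎

Finally, let $f(y)=\ln\frac{1+y}{1-y}-C_fy$. We relax the notion of solution by requiring only that $|\varphi|<1$ almost everywhere and $f(\varphi)\in L^2(Q)$.

**Proposition 9.2.** *For this potential and any $\tau\ge0$, each control has at most one solution. There is $u^0\in\mathcal U\cap\mathcal M_\infty$ which has a solution, but for which the map $u\mapsto\varphi\in L^2(0,T;W)$ cannot be both defined near $u^0$ in $\mathcal U$ and Fréchet differentiable at $u^0$.*

*Proof.* Let $(y_1,\xi,\rho)$ be the difference of two solutions with the same control. Then $\bar\xi=0$. Testing the three equations with $y_1$, $\mathcal N\xi$ and $\rho$ gives

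$$\frac d{dt}\big(\|y_1\|^2+\|\rho\|^2\big)\le C\|\nabla\xi\|^2,$$

$$\frac12\frac d{dt}\big(\|\nabla\mathcal N\xi\|^2+\tau\|\xi\|^2\big)+\|\nabla\xi\|^2\le C\big(\|\xi\|^2+\|y_1\|^2+\|\rho\|^2\big).$$

We add a small multiple of the first inequality to the second and use $\|\xi\|^2\le\|\nabla\mathcal N\xi\|\,\|\nabla\xi\|$. Gronwall's lemma gives uniqueness.

Now take a radial $\Phi=\Delta\Upsilon$ as in Newton's theorem, equal to $1-|x|$ near the origin. Away from the origin, let it be smooth with $|\Phi|<1$. Since $|x|^{-1}\in H$, we have $\Phi\in W$. Let $\Theta\in C_c^\infty(0,T)$ satisfy $0\le\Theta\le1$ and $\Theta=1$ on an interval $(t_1,t_2)$. For $0\le\varepsilon\le1$, let $u^\varepsilon$ be the control (9.1) associated with

$$\varphi^\varepsilon=(1-\varepsilon)\Theta\Phi,\qquad\mu^\varepsilon=(1-\varepsilon)\Theta'\Upsilon.$$

Since $1-|\varphi^\varepsilon|\ge c|x|$, we have $|f'(\varphi^\varepsilon)|\le C|x|^{-1}$ and $|f''(\varphi^\varepsilon)|\le C|x|^{-2}$. By (9.2), $u^\varepsilon\in\mathcal U$ and

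$$\|u^\varepsilon-u^0\|_{\mathcal U}\le C\varepsilon.$$

Near the origin, $\Delta^2\Phi=8\pi\delta_0$. Hence $u^0$ is the sum of the point source $8\pi\Lambda^{-1}\Theta(t)\delta_0$ and a function bounded by $C|x|^{-2}$. In particular, $u^0\in\mathcal M_\infty$.

Suppose that $u\mapsto\varphi$ were defined near $u^0$ and Fréchet differentiable at $u^0$. Since $W\hookrightarrow C(\overline\Omega)$, the same would hold for

$$\Xi(u)=\int_{t_1}^{t_2}\varphi(0,t)\,dt.$$

Every solution satisfies $\varphi\le1$, so $\Xi$ attains its maximum at $u^0$, and $D\Xi(u^0)=0$. It would follow that $\Xi(u^\varepsilon)-\Xi(u^0)=o(\varepsilon)$. But this difference equals $-\varepsilon(t_2-t_1)$, a contradiction. ∎
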